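# The Wasserstein Frontier of Unaware Fair Regression: Relaxing Parity Is Equivalent to Observing a Noisy Attribute

Claude

*Autonomous unpublished manuscript*

## Abstract

The trade-off between squared risk and Wasserstein unfairness is known exactly when predictions may use the sensitive attribute. When they may not, an optimal transport solution is known only for a surrogate penalty, which discards the mass shared by the groups. We determine the unaware trade-off for the Wasserstein penalty itself, up to constant factors, assuming only a finite second moment. For two groups and every penalty level, the optimal penalized risk is within a factor 4 of one explicit optimal transport problem, whose plan yields a near-optimal predictor. The surrogate can lose an unbounded factor however it is tuned, and no reduction of this pairwise form is exact. For any number of groups, we show that a penalty of weight $\lambda\ge1$ costs as much, up to constants, as exact demographic parity does when one observes a randomized-response copy of the attribute with strength $\lambda^{-1/2}$.

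## 1 Introduction

Demographic Parity (DP) asks that predictions have the same distribution in every group. Enforcing it can be expensive, so one usually wants to know how much accuracy a given violation buys. In regression, the violation is commonly measured by the Wasserstein distance between the distributions of the predictions. In the *aware* setting, where the sensitive attribute is an input of the predictor, Chzhen and Schreuder [5] computed the entire trade-off.

In the *unaware* setting, individuals from different groups can have the same features and must then be treated alike. Generali Lince, Divol, Flamary, Gaucher and Loiseau [8] cancel this shared mass and penalize the distance between what remains. This gives an optimal transport (OT) problem and their algorithm FAUST. Cancellation is harmless for exact parity and for Total Variation. For the Wasserstein-2 distance it gives only an upper bound, because shared mass can replace one long displacement by many short ones. The unaware counterpart of the trade-off in [5] has therefore remained undetermined.

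**Related works.** Exact DP is solved by a Wasserstein barycenter under awareness [3, 12]. Under unawareness, Divol and Gaucher [6] solve the two-group case through the Jordan decomposition introduced for this purpose in [4]. Relaxations under awareness are studied in [5, 17]. The closest work is [8], which bounds the difference between its surrogate and the Wasserstein penalty additively, for bounded predictors. Grid-based methods [16] give additive guarantees for discretized constraints, without describing the trade-off.

Noisy attributes have mainly been studied in classification. Lamy et al. [11] correct for noise in the training attributes by rescaling the fairness tolerance, and [1, 14] post-process classifiers with perturbed or privatized attributes. It is noted in [8] that a noisy attribute can be treated as one more feature. To our knowledge, its value at inference time has not been identified with the value of relaxing parity.

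**Outline and contributions.** We study the Wasserstein penalty without a surrogate.

- **Limits of the surrogate.** In Section 2.1, we give populations whose unfairness can be almost entirely removed at bounded cost, while every FAUST predictor either keeps almost all of it or has arbitrarily large risk.
- **An OT reduction for the Wasserstein penalty.** In Section 2.2, we show that cancelling only part of the shared mass gives the optimal value within a factor 4. This holds for all populations, group proportions and penalty levels. We also show that some approximation is unavoidable.
- **Relaxed parity and noisy attributes.** In Section 2.3, we prove that tolerating unfairness and observing a noisy attribute have the same value, up to constants. This holds population by population, for any number of groups.
- **Implementation.** In Section 3, we describe the resulting modification of FAUST, which still solves a single OT problem.

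**Notation.** We write $\mathcal L(\cdot)$ for a law and $f_\#\mu$ for a pushforward. For measures of equal finite mass, $\mathrm{OT}_c$ is the least integral of $c$ over their couplings, without normalization. The case $c(y,y')=|y-y'|^2$ is $\mathcal W_2^2$. The letter $C$ denotes absolute constants.

## 2 Relaxed fair regression under the Wasserstein penalty

Let $X\in\mathbb R^d$ be the features, $S$ a sensitive attribute with $K\ge2$ values, and $Y\in\mathbb R$ a response with $\mathbb E Y^2<\infty$. Put $p^s=\mathbb P(S=s)>0$ and $\eta(x)=\mathbb E[Y\mid X=x]$. Let $\chi$ be the law of $X$ and $\chi^s$ its law in group $s$, and define

$$w_s(x)=\frac{\mathrm d\chi^s}{\mathrm d\chi}(x)=\frac{\mathbb P(S=s\mid X=x)}{p^s}.$$

A *predictor* $f$ is a square-integrable function of $X$ and an independent random seed. Its excess risk and its unfairness are

$$\mathcal R(f)=\mathbb E(f-\eta(X))^2,\qquad \mathcal U(f)=\max_{s,s'}\mathcal W_2^2\big(\mathcal L(f\mid S=s),\mathcal L(f\mid S=s')\big).$$

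Up to factors depending on the group proportions, $\mathcal U$ is the index of [5]. For $\lambda>0$, we study

$$V_\lambda=\inf_f\ \mathcal R(f)+\lambda\,\mathcal U(f).\tag{1}$$

If $\chi$ has no atoms, deterministic predictors give the same infimum: round $f$ to finitely many values and apply the purification theorem of [7] to the measures $\chi^s$ and $\eta\chi$.

In Sections 2.1 and 2.2, $S\in\{+,-\}$, and we set $\Delta=w_+-w_-$ and $\Sigma=w_++w_-$.

### 2.1 Existing results and the limits of the surrogate

The surrogate of [8] replaces $\mathcal U(f)$ by the $\mathcal W_2^2$ cost between the images under $f$ of the positive and negative parts of $\Delta\chi$. Under a non-atomicity assumption, it is minimized by transporting one part onto the other with the ground cost

$$C_\lambda\big((h_1,a_1),(h_2,a_2)\big)=\frac{(h_1-h_2)^2}{1/\lambda+a_1+a_2},\tag{2}$$

where $h=\eta(x)$ and $a=|\Delta(x)|$. FAUST moves individual $i\in\{1,2\}$ of each matched pair a fraction $a_i/(1/\lambda+a_1+a_2)$ of the way toward the other. Individuals with $\Delta=0$ are not moved.

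Under awareness, there is no shared mass and this solves (1). Under unawareness, the whole FAUST path can be far from the frontier.

**Proposition 1.** *For every $\varepsilon\in(0,1)$, there is a population with $p^\pm=1/2$ and $\mathcal U(\eta)=(1+\varepsilon^2)/2$, satisfying the assumption of [8], such that:*

1. *some deterministic predictor has $\mathcal R=1/8$ and $\mathcal U=\varepsilon^2/2$;*
2. *for every value of its parameter, the Wasserstein version of FAUST has $\mathcal R\ge1/\varepsilon$ or $\mathcal U\ge(1-\varepsilon)^2/2$.*

The proof is in Appendix C.

### 2.2 Optimal transport for the Wasserstein penalty

We keep the cost (2) and change the measures.

**Definition 1 (Partial Jordan decomposition).** For $\lambda>0$, let

$$\theta_\lambda=\frac1{1+2\sqrt\lambda},\qquad a=\max\big(|\Delta|,\ \theta_\lambda\Sigma\big),\qquad m_\pm=\frac{a\pm\Delta}2 .$$

The measures $m_+\chi$ and $m_-\chi$ have equal mass because $\mathbb E\Delta=0$. Define

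$$T_\lambda=\mathrm{OT}_{C_\lambda}\big((\eta,a)_\#(m_+\chi),\ (\eta,a)_\#(m_-\chi)\big).\tag{3}$$

We call $x$ *ambiguous* if $|\Delta(x)|<\theta_\lambda\Sigma(x)$. Ambiguous individuals appear on both sides of (3).

**From the plan to a predictor.** Let $\pi^*$ be optimal in (3), and put $\kappa=1/(2\lambda)$. The *meeting point* of a pair is

$$z=\frac{(\kappa+a_2)h_1+(\kappa+a_1)h_2}{2\kappa+a_1+a_2}.$$

Given $x$, draw a pair from $\pi^*$ conditionally on its first member being $(\eta(x),a(x))$, and call its meeting point $z_+$. Draw $z_-$ in the same way, conditioning on the second member. If $m_s(x)=0$, set $z_s=\eta(x)$. With $u$ independent and uniform on $(0,1)$, predict

$$f_\lambda=(1-\beta)\,\eta+\beta\,\frac{u\,m_+z_++(1-u)\,m_-z_-}{u\,m_++(1-u)\,m_-},\qquad \beta=\frac a{\kappa+a}.\tag{4}$$

**Theorem 1 (OT reduction).** *For every two-group population and every $\lambda>0$,*

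$$\tfrac14\,T_\lambda\ \le\ V_\lambda\ \le\ \mathcal R(f_\lambda)+\lambda\,\mathcal U(f_\lambda)\ \le\ 4\,T_\lambda .$$

In particular, $f_\lambda$ is optimal within a factor 16. No overlap, density or boundedness condition is needed. The proof, in Appendix A, also applies to vector-valued responses with the same constants. Under awareness, $a=|\Delta|$ and the construction is the exact solution of [5, 8].

The theorem locates the constrained frontier up to a factor 4 on each axis.

**Corollary 1.** *For $\alpha>0$, let $\mathcal R^*(\alpha)=\inf\{\mathcal R(f):\mathcal U(f)\le\alpha\}$ and $T^*(\alpha)=\sup_{\lambda>0}(T_\lambda-\lambda\alpha)$. Then*

$$\tfrac14\,T^*(4\alpha)\le\mathcal R^*(\alpha)\le4\,T^*(\alpha/4).$$

One might hope for an equality with a better cost. Call a *pairwise reduction* any OT problem in which:

- the densities of the two marginals with respect to $\chi$ depend only on $(w_+,w_-)$;
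- the cost depends only on $(\eta,w_+,w_-)$ at the two individuals, and is continuous in the two values of $\eta$.

The reductions of [6, 8] and problem (3) have this form.

**Proposition 2.** *Fix any $\lambda>0$. No pairwise reduction has value $V_\lambda$ for all populations, even if $p^\pm=1/2$ and $X$ takes five values.*

The proof is in Appendix C. Table 1 summarizes the three reductions.

| Setting | Weight $a$ | Guarantee for problem (1) |
|---|---|---|
| Aware [5, 8] | $1/p^s$ | Exact |
| Unaware, FAUST [8] | $\lvert\Delta\rvert$ | Unbounded ratio (Proposition 1) |
| Unaware, Theorem 1 | $\max(\lvert\Delta\rvert,\theta_\lambda\Sigma)$ | Value within 4, predictor within 16 |

*Table 1. All three reductions use the cost (2) and the marginal densities $(a\pm\Delta)/2$.*

### 2.3 Relaxed fairness as exact fairness with a noisy attribute

We return to $K$ groups. For $\theta\in(0,1]$, let $\hat S_\theta$ equal $S$ with probability $\theta$ and a uniformly random group otherwise, using independent randomness. This is randomized response [18]. Call $g$ *$\theta$-informed* if it is a function of $X$, $\hat S_\theta$ and an independent seed. The cost of exact parity with this information is

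$$P_\theta=\inf\{\mathcal R(g):\ g\text{ is }\theta\text{-informed and }g\perp\!\!\!\perp S\}.$$

Here $\mathcal R(g)=\mathbb E(g-\eta(X))^2$ still measures the distortion of the unaware Bayes score. It is the excess risk whenever $\mathbb E[Y\mid X,S]=\eta(X)$.

**Theorem 2 (Equivalence).** *Let $p=\min_sp^s$.*

1. *For every population and every $\theta\in(0,1]$,*
$$\frac{p^2}{CK^3}\,V_{1/\theta^2}\ \le\ P_\theta\ \le\ CK^2\,V_{1/\theta^2}.$$
2. *If $K=2$, $\lambda\ge1$ and $\theta=\theta_\lambda$, then, whatever the group proportions,*
$$\tfrac1{12}\,P_{2\theta}\ \le\ V_\lambda\ \le\ 12\,P_\theta .$$

The proof, in Appendix B, converts each kind of predictor explicitly into the other.

The theorem also explains Definition 1. With two groups, the difference between the group laws of $(X,\hat S_\theta)$ has density $(\Delta+\hat s\theta\Sigma)/2$ at $(x,\hat s)$. For $\theta=\theta_\lambda$, summing its positive and negative parts over $\hat s$ gives exactly $m_+$ and $m_-$. Problem (3) thus uses the Jordan decomposition that a noisy attribute would provide, although $f_\lambda$ never observes one.

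### 2.4 Interpreting the relaxation

**Ambiguous individuals act as relays.** An individual is ambiguous when $w_+/w_-$ is within a factor $1+\lambda^{-1/2}$ of one. All other individuals are moved by the FAUST formula. The prediction of an ambiguous individual is instead spread between two targets, which lets the Wasserstein coupling cross the gap in short steps. A small value of $\mathcal U$ can therefore reflect the placement of shared mass as well as a correction of the difference between the groups.

**Disparate impact and disparate treatment can be exchanged.** Problem (1) forbids using the attribute and tolerates some disparity. One could instead forbid disparity and require that changing $S$ alter the probability of any outcome by a factor of at most $e^\varepsilon$. This is differential privacy with respect to $S$. For $\varepsilon\le1$, Lemma 3 below places the cost of this policy between $P_\varepsilon$ and $P_{\varepsilon/(2K)}$. Since $V_\lambda\le V_{c\lambda}\le cV_\lambda$ for $c\ge1$, that cost is $V_{1/\varepsilon^2}$ up to factors depending only on $K$ and $p$.

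## 3 Algorithmic implementation

As in [8], we start from estimators $\hat\eta$ and $\hat{\mathbb P}(S=\pm\mid x)$ and a sample $x_1,\dots,x_n$.

**Estimation of the weights.** Let $\hat p^s$ be the sample mean of $\hat{\mathbb P}(S=s\mid x_i)$, and set $\hat w_s=\hat{\mathbb P}(S=s\mid\cdot)/\hat p^s$. Compute $\hat a$ and $\hat m_\pm$ from Definition 1. The two total masses agree automatically. Since $\hat a\ge\theta_\lambda$, small values of $\hat\Delta$ need no thresholding.

**OT plan.** Solve the discrete problem with marginals $(\hat m_+(x_i)/n)_i$ and $(\hat m_-(x_j)/n)_j$ and cost (2). Its size is at most $n\times n$.

**Final predictor.** For individual $i$, sample a partner from row $i$ and one from column $i$, whenever these are nonzero, and apply (4). Partners are sampled because averaging over them would change the prediction laws. Theorem 1 applies directly to the finite population defined by these estimates.

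## 4 Limitations and perspectives

We have described the unaware Wasserstein trade-off through an explicit OT problem and through exact parity with a noisy attribute. Both descriptions hold up to constant factors. Proposition 2 excludes an exact pairwise reduction, but we do not know the best constants, and those in Theorem 2(1) are large. The explicit OT problem is limited to two groups. Finally, our results concern a given population: we provide neither out-of-sample guarantees nor experiments.

## Appendix A. Proofs for the OT reduction

**Notation for the proofs.** In this appendix, $\theta=\theta_\lambda$, so $\lambda=(1-\theta)^2/(4\theta^2)$. Put $q_\pm=m_\pm/a$ and $\sigma=(\Sigma-a)/2\ge0$. Then $q_++q_-=1$ and $w_\pm=m_\pm+\sigma$.

The identity $p^+w_++p^-w_-=1$ gives $\Sigma-|\Delta|\le2\le\Sigma+|\Delta|$. Hence

$$a\ge\frac{2\theta}{1+\theta}\quad\text{everywhere},\qquad \Sigma\le\frac2{1-\theta}\quad\text{at ambiguous points}.\tag{5}$$

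Also, $4w_+w_-\ge\Sigma^2-a^2$ and $a\ge\theta\Sigma$, so

$$\sigma^2\le\frac{\Sigma-a}{\Sigma+a}\,w_+w_-\le\frac{1-\theta}{1+\theta}\,w_+w_- .\tag{6}$$

We use the gluing lemma for couplings, and Cauchy–Schwarz in the form

$$\frac{|\sum_ix_i|^2}{\sum_it_i}\le\sum_i\frac{|x_i|^2}{t_i}\qquad(t_i>0).\tag{7}$$

### A.1 The cost of cancelling shared mass

Cancelling all shared mass can increase $\mathcal W_2$ by any factor. The increase is bounded if the cancelled mass is at most a fixed fraction of the geometric mean of the two measures.

**Lemma 1.** *Let $\nu^\pm$ be probability measures with finite second moments, and let $0\le\tau\le\nu^\pm$. Put $\varphi_\pm=\mathrm d\tau/\mathrm d\nu^\pm$. If $\varphi_+\varphi_-\le r^2$ holds $\tau$-almost everywhere for some $r\in[0,1)$, then*

$$\mathcal W_2^2(\nu^+-\tau,\ \nu^--\tau)\le\frac{1+r}{1-r}\,\mathcal W_2^2(\nu^+,\nu^-).$$

*Proof.* We concatenate the pairs of an optimal plan into paths. We then sum correlations along the paths, as in the classical variance bound for Markov chains [10].

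Let $\gamma(\mathrm dy,\mathrm dy')=\nu^+(\mathrm dy)\gamma_y(\mathrm dy')$ be optimal. For a function $v\ge0$ on pairs, put $\bar v(y)=\int v(y,y')\gamma_y(\mathrm dy')$ and

$$Av(y,y')=\varphi_-(y')\,\bar v(y').$$

This is the transition operator of a killed Markov chain on pairs. After $(y,y')$, the chain continues with probability $\varphi_-(y')$ to a pair starting at $y'$. Since $\varphi_-\nu^-=\tau=\varphi_+\nu^+$,

$$\int Av\,\mathrm d\gamma=\int\varphi_+(y)\,v\,\mathrm d\gamma,\qquad \int(Av)^2\mathrm d\gamma=\int\varphi_+\varphi_-\bar v^2\,\mathrm d\nu^+\le r^2\int v^2\mathrm d\gamma .$$

Start the chain from the finite measure $\gamma_0=(1-\varphi_+(y))\gamma=\gamma-\gamma A$. The mass of $\gamma A^n$ is at most $r^n$, so the occupation measure is $\sum_{k\ge0}\gamma_0A^k=\gamma$. In particular, almost every path is finite.

The first point of the path has distribution $\nu^+-\tau$. The last point has distribution $(1-\varphi_-)\nu^-=\nu^--\tau$. The endpoints therefore couple the required measures.

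Let $v(y,y')=|y-y'|$. The distance between the endpoints is at most the sum of $v$ along the path. By the Markov property, the integral of the square of this sum is

$$\|v\|^2_{L^2(\gamma)}+2\sum_{j\ge1}\langle v,A^jv\rangle_{L^2(\gamma)}\le\frac{1+r}{1-r}\,\|v\|^2_{L^2(\gamma)}.\qquad\square$$

### A.2 Proof of the lower bound in Theorem 1

Fix a predictor $f$, with group laws $\nu^\pm$, and let $\tau(B)=\mathbb E[\sigma\mathbf 1_{\{f\in B\}}]$. Put $r^2=(1-\theta)/(1+\theta)$. By (6) and conditional Cauchy–Schwarz,

$$\mathbb E[\sigma\mid f]^2\le r^2\,\mathbb E[w_+\mid f]\,\mathbb E[w_-\mid f].$$

Thus Lemma 1 applies, with

$$\frac{1+r}{1-r}=\frac{1+\sqrt{1-\theta^2}}\theta\le\frac2\theta .$$

By gluing, there is a coupling of the distributions of $(\eta,a,f)$ under $m_+\chi$ and $m_-\chi$ for which the integral of $(f_1-f_2)^2$ is at most $2\,\mathcal U(f)/\theta$. By (7),

$$C_\lambda\le\frac{(h_1-f_1)^2}{a_1/4}+\frac{(h_2-f_2)^2}{a_2/4}+\frac{(f_1-f_2)^2}{1/\lambda+\frac34(a_1+a_2)} .$$

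Integrating, and using $m_++m_-=a$ and (5), gives

$$T_\lambda\le4\mathcal R(f)+\frac{2/\theta}{1+3\lambda\theta/(1+\theta)}\,\lambda\,\mathcal U(f).$$

After substituting $\lambda=(1-\theta)^2/(4\theta^2)$, the fraction is at most 4 exactly when $7\theta^2-4\theta+1\ge0$, which always holds. Hence $T_\lambda\le4V_\lambda$. $\square$

### A.3 Reformulation with meeting points

Call two randomized functions $z_+,z_-$ of $X$ *balanced* if $\mathbb E[m_+\phi(z_+)]=\mathbb E[m_-\phi(z_-)]$ for every bounded measurable $\phi$. Write

$$M=q_+(z_+-\eta)^2+q_-(z_--\eta)^2 .$$

**Lemma 2.** *$T_\lambda$ is the minimum of $\mathbb E[\beta M]$ over balanced pairs. It is attained by the pair used in (4).*

*Proof.* By (7),

$$C_\lambda\le\frac{(h_1-z)^2}{\kappa+a_1}+\frac{(h_2-z)^2}{\kappa+a_2}$$

for every $z$, with equality at the meeting point. Gluing a balanced pair along its common distribution gives a plan of cost at most $\mathbb E[\beta M]$. Conversely, the pair in (4) is balanced, because both weighted distributions equal that of the meeting point under $\pi^*$. For this pair, equality holds. $\square$

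### A.4 Proof of the upper bound in Theorem 1

Condition on $(X,z_+,z_-)$, so that $f=f_\lambda$ is a function of $u$. The individual contributes the measure $f_\#(w_s\,\mathrm du)$ to the prediction law of group $s$. We split this measure into a *shared part* of mass $\sigma$ and a *free part* of mass $m_s$.

The two shared parts will be coupled to each other. The free part of group $s$ is sent to $z_s$. Since the targets are balanced, gluing along them couples the free parts over the whole population. By the inequality $(y-y')^2\le2(y-z)^2+2(y'-z)^2$,

$$\mathcal R(f)+\lambda\,\mathcal U(f)\le\mathbb E[R_0+\lambda B+2\lambda F].\tag{8}$$

Here $R_0=\int_0^1(f-\eta)^2\mathrm du$, $B$ is the cost of coupling the shared parts, and $F$ is the cost of sending both free parts to their targets. By Lemma 2, it suffices to bound the bracket by $4\beta M$. We will use the identity $2\lambda a(1-\beta)=\beta$.

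**Unambiguous individuals.** One of $m_\pm$ vanishes, and $f$ does not depend on $u$. Thus $B=0$, $R_0=\beta^2M$ and $F=a(1-\beta)^2M$. The bracket equals $\beta M$.

**Ambiguous individuals.** Now $m_\pm>0$ and $a=\theta\Sigma$. Put

$$G(u)=m_+u+m_-(1-u),\qquad \xi(u)=\frac{m_+u}{G(u)},\qquad L=|z_+-z_-|.$$

The variable $\xi$ has a binary Concrete distribution [13]. It increases from 0 to 1, with $\xi'=m_+m_-/G^2$. A variance is at most a second moment, so $q_+q_-L^2\le M$, that is,

$$m_+m_-L^2\le a^2M.\tag{9}$$

*Risk.* By Cauchy–Schwarz,

$$(f-\eta)^2\le\beta^2M\Big(\frac{\xi^2}{q_+}+\frac{(1-\xi)^2}{q_-}\Big)=\beta^2M\big((2\xi-1)^2+\xi'\big).$$

Hence $R_0\le2\beta^2M$.

*Shared parts.* Take $u\le\sigma/w_+$ in group $+$ and $u\ge m_-/w_-$ in group $-$. The map $\tilde u=(w_+u+m_-)/w_-$ carries the first part onto the second. We have $\tilde u-u=G(u)/w_-$ and $G(\tilde u)=G(u)w_+/w_-$, so

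$$\xi(\tilde u)-\xi(u)=\frac{m_+m_-(\tilde u-u)}{G(u)G(\tilde u)}=\frac{m_+m_-}{w_+G(u)} .$$

Since $\xi(\sigma/w_+)=\sigma/w_-$,

$$B=\beta^2L^2\,\frac{m_+m_-}{w_+}\int_0^{\sigma/w_+}\xi'\,\mathrm du=\beta^2L^2\,\frac{m_+m_-}{w_+w_-}\,\sigma .$$

*Free parts.* In group $+$, we have $1-u\le m_+/w_+$ and therefore $1-\xi\le m_+m_-/(w_+G)$. It follows that

$$\int_{\sigma/w_+}^1(1-\xi)^2w_+\,\mathrm du\le\frac{m_+m_-}{w_+}\Big(1-\frac\sigma{w_-}\Big)=\frac{m_+m_-}{w_+w_-}\,m_- .$$

By convexity, $(f-z_+)^2\le(1-\beta)(\eta-z_+)^2+\beta(1-\xi)^2L^2$. Adding the symmetric estimate for group $-$ yields

$$F\le a(1-\beta)M+\beta L^2\,\frac{m_+m_-}{w_+w_-}\,a .$$

*Conclusion.* By (9) and $\beta\le1$, the bracket in (8) is at most $\beta M(2\beta+1+c)$, where

$$c=\frac{\lambda a^2(\sigma+2a)}{w_+w_-}.$$

We have $\lambda a^2=(1-\theta)^2\Sigma^2/4$ and $w_+w_-\ge(1-\theta^2)\Sigma^2/4$. By (5), $\sigma+2a=(1+3\theta)\Sigma/2\le(1+3\theta)/(1-\theta)$. Therefore

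$$c\le\frac{1+3\theta}{1+\theta}\le1+2\theta .$$

By (5) again, $2\lambda a\le(1-\theta)/\theta$, which gives $\beta\le1-\theta$. So $2\beta+1+c\le4$. $\square$

### A.5 Proof of Corollary 1

Under random mixing of predictors, $\mathcal R$ is linear and $\mathcal U$ is convex. Constant predictors are fair. Hence $\mathcal R^*$ is finite, convex and nonincreasing on $[0,\infty)$. A supporting line at $\alpha>0$ gives $\mathcal R^*(\alpha)=\sup_{\lambda>0}(V_\lambda-\lambda\alpha)$, where a horizontal line corresponds to $\lambda\to0$. Substituting the bounds of Theorem 1 gives the claim. $\square$

## Appendix B. Proofs for noisy attributes

For kernels $N_s(x,\cdot)$ indexed by the groups, write $\bar N=K^{-1}\sum_sN_s$. The next observation is standard in local privacy; see [9] for the binary case.

**Lemma 3.** *Probability kernels $N_s$ are the conditional laws, given $(X,S)=(x,s)$, of a $\theta$-informed predictor if and only if $N_s\ge(1-\theta)\bar N$ for all $s$.*

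*Proof.* If the predictor has law $\Lambda_s$ when $\hat S_\theta=s$, then $N_s=\theta\Lambda_s+(1-\theta)\bar\Lambda$ and $\bar N=\bar\Lambda$. Conversely, take $\Lambda_s=(N_s-(1-\theta)\bar N)/\theta$. $\square$

### B.1 From relaxed parity to exact parity

We prove the upper bound in Theorem 2(1). Since $\mathcal R$ and $\mathcal U$ are continuous in $L^2$, it suffices to consider a predictor $f$ with finitely many values $v_1<\dots<v_n$, each of positive probability. We construct a fair $\theta$-informed $g$ with

$$\mathbb E(g-f)^2\le CK^2\theta^{-2}\,\mathcal U(f).\tag{10}$$

The bound then follows from $\mathcal R(g)\le2\mathcal R(f)+2\mathbb E(g-f)^2$.

**Step 1: a partition of the values.** Set $\varepsilon=\theta/12$. For each *cut* $i\in\{0,\dots,n\}$, let $F_s(i)$ be the probability of $\{v_1,\dots,v_i\}$ in group $s$, and put

$$F=\frac1K\sum_sF_s,\qquad e_s=F_s-F,\qquad \ell=\frac{\max_sF_s-\min_sF_s}\varepsilon .$$

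Thus $|e_s|\le\varepsilon\ell$. Examine the cuts in increasing order of $\ell$. Keep $i$ if $|F(i)-F(b)|\ge\ell(i)$ for every previously kept $b$. The cuts $0$ and $n$ are kept, and:

- **(a)** distinct kept cuts satisfy $|F(b)-F(b')|\ge\max(\ell(b),\ell(b'))$;
- **(b)** every cut $i$ has a kept cut $b'$ with $|F(i)-F(b')|\le\ell(i)$ and $\ell(b')\le\ell(i)$.

Consecutive kept cuts $b<b'$ define a *cell* $\{v_{b+1},\dots,v_{b'}\}$ of average mass $\mu=F(b')-F(b)$. Its *center* is a value $v_k$ in the cell with $F(k-1)\le F(b)+\mu/2\le F(k)$.

**Step 2: the fair predictor.** Group $s$ has mass $\mu_s=\mu+e_s(b')-e_s(b)$ in this cell. When $f$ lies in the cell and $S=s$, let $g$ be the previous center, the next center or the cell's own center, with respective probabilities

$$\frac{\ell(b)/4}{\mu_s},\qquad\frac{\ell(b')/4+e_s(b')}{\mu_s},\qquad\frac{\mu-\ell(b)/4-\ell(b')/4-e_s(b)}{\mu_s}.$$

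These sum to one. No mass leaves through the cuts $0$ and $n$, where $\ell=0$.

By (a), the denominator is within a factor $1\pm2\varepsilon$ of $\mu$. Each numerator is within a factor $1\pm4\varepsilon$ of a nonnegative number independent of $s$. Each probability in one group is therefore at least

$$\frac{(1-4\varepsilon)(1-2\varepsilon)}{(1+4\varepsilon)(1+2\varepsilon)}\ge1-\theta$$

times the corresponding probability in any other. By Lemma 3, this rule can be implemented from $(f,\hat S_\theta)$.

In group $s$, the center receives $\ell(b)/4+e_s(b)$ from the previous cell and $\ell(b')/4$ from the next. Its total mass is $\mu$, whatever $s$. So $g$ satisfies DP.

**Step 3: few individuals cross any threshold.** Let $\bar{\mathbb P}$ be the average over groups of the laws of $(f,g)$. Fix $t\in(v_i,v_{i+1})$. If $t$ lies between two consecutive centers, let $b$ be the kept cut separating their cells. If $t$ lies below or above all centers, let $b=0$ or $b=n$, respectively.

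Because centers are medians, $b$ minimizes $|F(i)-F(\cdot)|$ among kept cuts. With $b'$ as in (b), this gives $|F(i)-F(b)|\le\ell(i)$. Moreover, $\ell(b)\le2\ell(i)$. This follows from (b) if $b=b'$, and from (a) and the triangle inequality otherwise.

The threshold $t$ can separate $f$ from $g$ only if $f$ lies between the cuts $i$ and $b$, or if the individual is sent across $b$. As $\sum_se_s=0$,

$$\bar{\mathbb P}(t\text{ separates }f\text{ and }g)\le|F(i)-F(b)|+\frac{\ell(b)}2\le2\ell(i).\tag{11}$$

**Step 4: from crossings to squared error.** This step follows the proof of Cheeger's inequality [2]. Let $D(t)$ be the distance from $t$ to the set of centers. An open interval of length $x$ containing no center has $\int D\ge x^2/4$. The open interval between $f$ and $g$ contains at most one center, so $(f-g)^2$ is at most 8 times the integral of $D$ over it.

Let $Q_s$ be the quantile function of $f$ in group $s$, and put

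$$I_u=\big[\min_sQ_s(u),\ \max_sQ_s(u)\big),\qquad \iota^2=\int_0^1|I_u|^2\mathrm du,\qquad c^2=\bar{\mathbb E}(f-g)^2 .$$

For $t\in(v_i,v_{i+1})$, the set $\{u:t\in I_u\}$ has measure $\varepsilon\ell(i)$. By (11) and Fubini's theorem,

$$c^2\le\frac{16}\varepsilon\int_0^1\!\!\int_{I_u}D(t)\,\mathrm dt\,\mathrm du .$$

Since $D$ is 1-Lipschitz, the inner integral is at most $|I_u|\,D(Q_s(u))+|I_u|^2$ for each $s$. Average over $s$, apply Cauchy–Schwarz, and use $D(f)\le|f-g|$. This gives

$$c^2\le\frac{16}\varepsilon(\iota c+\iota^2),$$

so $c\le(1+16/\varepsilon)\iota$.

Finally, for any fixed group $s_0$, we have $|I_u|^2\le2\sum_s(Q_s(u)-Q_{s_0}(u))^2$. Hence $\iota^2\le2K\,\mathcal U(f)$. Since $\mathbb E(f-g)^2\le Kc^2$, (10) follows. $\square$

### B.2 From exact parity to relaxed parity

We need a one-dimensional form of the comparison between $\mathcal W_2$ and a negative Sobolev norm [15].

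**Lemma 4.** *Suppose two probability measures on $\mathbb R$, with distribution functions $F_1,F_2$, both dominate $\rho(t)\,\mathrm dt$, where $\rho\ge0$. Then their $\mathcal W_2^2$ distance is at most $\int(F_1-F_2)^2/\rho$, with $0/0=0$.*

*Proof.* Assume the integral is finite. Let $I_u$ be the open interval between the two $u$-quantiles. For each $t$, the set $\{u:t\in I_u\}$ has measure at most $|F_1(t)-F_2(t)|$. In particular, $\rho>0$ almost everywhere on $I_u$ for almost every $u$.

If $Q_1(u)<t<Q_2(u)$, then $F_1(t)-u\ge\int_{Q_1(u)}^t\rho$ and $u-F_2(t)\ge\int_t^{Q_2(u)}\rho$. The other order is symmetric, so $|F_1-F_2|\ge\int_{I_u}\rho$ on $I_u$. Therefore

$$|I_u|^2\le\int_{I_u}\rho\,\int_{I_u}\frac1\rho\le\int_{I_u}\frac{|F_1-F_2|}\rho .$$

Integrate over $u$. $\square$

We now prove the lower bound in Theorem 2(1). Let $g$ be fair and $\theta$-informed, with law $\nu$ and kernels $\Lambda_s,N_s$ as in Lemma 3. If $\theta>1/2$, the triangle inequality gives $\mathcal U(\eta)\le4\mathcal R(g)/p$, so $V_{1/\theta^2}\le16\mathcal R(g)/p$. Assume from now on that $\theta\le1/2$.

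**Step 1: removing the attribute.** Draw $f_0$ from $\bar\Lambda(X,\cdot)$. Since $\bar\Lambda/2\le N_s\le K\bar\Lambda$,

$$\mathcal R(f_0)\le2\mathcal R(g),\qquad \mathcal L(f_0\mid S=s)\ge\frac\nu K\ge\frac{\mathcal L(f_0)}{2K}.\tag{12}$$

**Step 2: filling the gaps.** Write $H=\eta(X)$. With fresh randomness, draw $H'$ from the conditional law of $H$ given $f_0$. Then draw $f$ uniformly between $f_0$ and $H'$. This predictor does not use $\hat S_\theta$. The pairs $(H,f_0)$ and $(H',f_0)$ have the same law, so $\mathcal R(f)\le4\mathcal R(f_0)$.

Let $J$ be the open interval between $H$ and $f_0$, and put $\rho(t)=\mathbb E[\mathbf 1_J(t)/|J|]$, where empty intervals contribute zero. By (12), every group law of $f$ dominates $\rho(t)\,\mathrm dt/(2K)$. By Cauchy–Schwarz,

$$\int\frac{\mathbb P(t\in J)^2}{\rho(t)}\,\mathrm dt\le\int\mathbb E\big[|J|\mathbf 1_J(t)\big]\mathrm dt=\mathcal R(f_0).\tag{13}$$

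**Step 3: comparing the groups.** Let $k_t(y)=\mathbb P(f\le t\mid f_0=y)$. Since $g$ is fair and $\Lambda_s-\bar\Lambda$ has total mass zero,

$$\int k_t\,\mathrm d\nu-\mathbb P(f\le t\mid S=s)=\theta\,\mathbb E\Big[w_s\int\big(k_t-\mathbf 1_{\{H\le t\}}\big)\,\mathrm d(\Lambda_s-\bar\Lambda)\Big].$$

We have $w_s\le1/p$ and $|\Lambda_s-\bar\Lambda|\le K\bar\Lambda$. For almost every $t$, the absolute value of the right side is therefore at most

$$\frac{\theta K}p\,\mathbb P(t\text{ separates }f\text{ and }H)\le\frac{2\theta K}p\,\mathbb P(t\in J).$$

Indeed, such a threshold must separate $f_0$ from $H$ or from $H'$.

The distribution functions of $f$ in any two groups thus differ by at most $4\theta K\,\mathbb P(t\in J)/p$. Lemma 4 and (13) give $\mathcal U(f)\le32K^3p^{-2}\theta^2\mathcal R(f_0)$. Hence

$$V_{1/\theta^2}\le(8+64K^3p^{-2})\,\mathcal R(g).\qquad\square$$

### B.3 Absolute constants for two groups

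We prove Theorem 2(2), with the notation of Appendix A. Here $\theta=\theta_\lambda\le1/3$. By Theorem 1, it suffices to show $T_\lambda\le3P_\theta$ and $P_{2\theta}\le3T_\lambda$.

**First inequality.** Let $g$ be fair and $\theta$-informed. Put $\Lambda'=(\Lambda_+-\Lambda_-)/2$, so that $|\Lambda'|\le\bar\Lambda$. Fairness reads $\mathbb E[\Delta\bar\Lambda+\theta\Sigma\Lambda']=0$. Draw $z_\pm$ from the probability measures

$$\bar\Lambda\pm\frac{\theta\Sigma}a\Lambda'\le2\bar\Lambda .$$

This pair is balanced, because $m_+-m_-=\Delta$ and $m_++m_-=a$. Since $\bar\Lambda\le N_s/(1-\theta)$, Lemma 2 gives

$$T_\lambda\le\mathbb EM\le\frac2{1-\theta}\,\mathcal R(g)\le3\mathcal R(g).$$

**Second inequality.** Take an optimal balanced pair. At an unambiguous point, output the target with positive weight. At an ambiguous point in group $s\in\{\pm1\}$, output $z_b$, for $b\in\{\pm1\}$, with probability

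$$n_s(b)=\frac{m_b(1+\theta bs)}{2\theta w_s}.$$

These probabilities sum to one because $a=\theta\Sigma$. In both cases, $w_+n_+(b)-w_-n_-(b)=b\,m_b$, so the output is fair.

At ambiguous points, $w_{-s}/w_s\ge(1-\theta)/(1+\theta)$. Hence $n_s/n_{-s}\ge(1-\theta)^2/(1+\theta)^2$, and

$$\frac{n_s}{\bar n}\ge\frac{(1-\theta)^2}{1+\theta^2}\ge1-2\theta .$$

By Lemma 3, the output is $2\theta$-informed.

It remains to compare the probability of using $z_b$, given $X$, with the weight $m_b/(\kappa+a)$ in Lemma 2. Recall that $\kappa=2\theta^2/(1-\theta)^2$. By (5), their ratio is $1+\kappa/a\le2$ at unambiguous points. At ambiguous points, it is at most

$$(\kappa+a)\,\frac{1+\theta}{2\theta}\le\frac{1+\theta}{(1-\theta)^2}\le3 .$$

Thus $P_{2\theta}\le3T_\lambda$. $\square$

## Appendix C. Proofs of the counterexamples

### C.1 Proof of Proposition 1

Let $L=8/\varepsilon^4$, $\eta(x)=x$, and

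$$\chi^+=\tfrac12\mathrm{Unif}[-2,-1]+\tfrac12\mathrm{Unif}[0,L],\qquad \chi^-=\tfrac12\mathrm{Unif}[-1,0]+\tfrac12\mathrm{Unif}[\varepsilon,L+\varepsilon].$$

Monotone matching gives $\mathcal U(\eta)=(1+\varepsilon^2)/2$. Adding $1/2$ on $[-2,-1]$ and subtracting $1/2$ on $[-1,0]$ gives a predictor with $\mathcal R=1/8$ and $\mathcal U=\varepsilon^2/2$.

We have $\Delta=2$ on $[-2,-1]\cup[0,\varepsilon]$, $\Delta=-2$ on $[-1,0]\cup[L,L+\varepsilon]$, and $\Delta=0$ on the rest of the support. The law of $\eta$ given $\Delta$ has no atoms, as [8] requires.

The FAUST cost is a multiple of the squared distance, so its plan is monotone. It matches the two intervals below zero at distance 1 and the other two at distance $L$. Each matched individual moves a fraction $\beta/2$ of this distance, where $\beta=4\lambda/(1+4\lambda)$. No prediction changes sign, so the lower halves of the two prediction laws differ by a shift of $1-\beta$. Hence

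$$\mathcal R=\frac{\beta^2(1+\varepsilon L)}8,\qquad \mathcal U\ge\frac{(1-\beta)^2}2 .$$

If $\beta\ge\varepsilon$, then $\mathcal R\ge1/\varepsilon$. Otherwise, $\mathcal U\ge(1-\varepsilon)^2/2$. $\square$

### C.2 Proof of Proposition 2

Let $\chi^+$ be uniform on $\{1,2,3,4\}$ and $\chi^-$ uniform on $\{2,3,4,5\}$. Let $D$ be the diagonal matrix of the masses of $\chi$, and let $B$ be the matrix of the quadratic form $\frac14\sum_{k=1}^4(f_{k+1}-f_k)^2$. For $f$ near $(1,2,3,4,5)$, set

$$\eta=f+\lambda D^{-1}Bf .$$

These vectors $\eta$ fill an open set. We first show that $f$ solves (1).

Choose an increasing piecewise linear bijection $\Phi$ of $\mathbb R$, with slopes close to 1, such that $\Phi(f_k)=f_{k+1}$ for $k\le4$. Let $\varphi'(y)=2(y-\Phi(y))$ and $\psi(y')=\min_y\{(y-y')^2-\varphi(y)\}$. The minimum is attained at $\Phi^{-1}(y')$, and $\psi'(y')=2(y'-\Phi^{-1}(y'))$. For every predictor $\tilde f$,

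$$\mathcal R(\tilde f)+\lambda\,\mathcal U(\tilde f)\ge\mathbb E\big[(\tilde f-\eta)^2+\lambda w_+\varphi(\tilde f)+\lambda w_-\psi(\tilde f)\big],$$

with equality for $f$. In a small enough neighborhood, $\varphi'$ and $\psi'$ have small Lipschitz constants, so the integrand is convex in $\tilde f$. By the choice of $\eta$, its derivative at $X=k$ vanishes at $f_k$. Thus $f$ is optimal, and

$$V_\lambda=\eta^\top\big(D-D(D+\lambda B)^{-1}D\big)\eta .$$

The matrix $D+\lambda B$ is irreducible and strictly diagonally dominant, with nonpositive off-diagonal entries. All entries of its inverse are therefore positive. So all ten mixed derivatives $\partial^2V_\lambda/\partial\eta_j\partial\eta_k$, $j<k$, are nonzero.

In a pairwise reduction, the transport polytope does not depend on $\eta$. It has finitely many vertices, each with at most $5+5-1=9$ nonzero entries. By continuity of the cost, the set of $\eta$ on which a given vertex is optimal is closed. One vertex is therefore optimal on a smaller open set. There, the value is a sum of at most nine functions, each involving at most two coordinates of $\eta$. Some pair of coordinates appears together in none of them, so the corresponding mixed differences vanish. This value cannot equal $V_\lambda$. $\square$
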